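# Exact convergence rates of rational grid approximations in nonlinear copositive optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copositivity constraint is commonly relaxed by testing it only at the rational points of the simplex with denominator at most $r$. The best known error bound for this relaxation is $O(r^{-2})$. We determine how the error actually behaves. For every bounded convex semialgebraic problem with algebraic coefficients, it either vanishes for large $r$ or equals $r^{-\gamma+o(1)}$, where $\gamma$ is a rational number from a finite list that depends only on the format of the problem. No constraint qualification or nondegeneracy is required. Under Robinson's condition, the same law holds for almost every polynomial objective, convex or not. The exponents of strictly feasible convex problems are exactly the rational numbers greater than two. At regular minimizers we compute $\gamma$ and identify the part of the curvature of the cone that the grid detects. As a consequence, an augmented Lagrangian method that refines the grid gradually can be forced to use unbounded penalty parameters even at regular minimizers.

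**AMS classification:** 90C30; 90C34; 11J87; 14P10

## 1. Introduction

We consider the nonlinear copositive program

$$
\underset{x\in B}{\text{Minimize}}\ \ f(x),\qquad \text{subject to}\ \ g(x)\in\mathcal C. \tag{NCP}
$$

Here $\mathcal C=\{A\in\mathcal S^m: u^TAu\ge0\ \forall u\in\mathbb R^m_+\}$ is the copositive cone, $m\ge2$, the set $B\subset\mathbb R^n$ is compact and convex, and $f,g$ are continuous. We assume feasibility and denote the optimal value by $f^*$. A local minimizer is studied by taking $B$ to be a small ball.

Since membership in $\mathcal C$ is hard to decide, Yıldırım [17] proposed replacing it by the polyhedral cone $\mathcal O_r\supseteq\mathcal C$, where

$$
\mathcal P_r=\operatorname{cone}\{uu^T: u\in\mathbb N^m,\ \|u\|_1\le r\},\qquad \mathcal O_r=\mathcal P_r^* .
$$

We have shifted his index by two, and we allow real $r\ge1$. The subject of this paper is the error

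$$
e(r)=f^*-\min\{f(x): x\in B,\ g(x)\in\mathcal O_r\}.
$$

For minimizing a quadratic form over the grid, Bomze and de Klerk [4] proved an $O(1/r)$ bound. This was improved to $O(r^{-2})$ in [7, 8], and that estimate passes to $e(r)$ under a constraint qualification. Dutour Sikirić, Schürmann and Vallentin [10] used Dirichlet's theorem to show that rational interior points of $\mathcal C^*$ have rational factorizations. Nonzero Lagrange multipliers typically lie on the boundary, however, and these results do not give the rate for a given program.

Recently, Fukuda, Gómez, Haeser and Mito [12] incorporated the cones $\mathcal O_r$ into an augmented Lagrangian method that refines them as it runs. They proved global convergence and pointed out two difficulties. Fast convergence is not ensured, since the method has no information about the curvature of the cone. Also, the penalty parameter may diverge, which they associate with the failure of Robinson's condition.

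We show that the rate is governed by arithmetic. Say that a function $e$ obeys a *rational power law* if either $e(r)=0$ for all large $r$, or $e(r)=r^{-\gamma+o(1)}$ for a rational $\gamma>0$. Our results are the following.

1. Every convex semialgebraic problem with algebraic coefficients obeys a rational power law, however degenerate it is. Only finitely many exponents occur for problems of a given format (Theorem 3.1).
2. Under Robinson's condition, so does almost every problem with a polynomial objective, with no convexity assumption (Theorem 3.3).
3. The problems in item 1 have $\gamma\ge2m/(m-1)$ when strictly feasible. This is sharp, and every rational $\gamma>2$ occurs (Proposition 4.2). At regular minimizers, $\gamma$ is given by an explicit formula (Theorem 4.3).
4. With subexponential refinement, the method of [12] can keep its penalty parameter bounded only when a multiplier belongs exactly to some $-\mathcal P_r$ (Corollary 4.5).

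The main step is a transfer theorem. A lower bound for the relaxed problem is certified by a matrix $\sum_i\lambda_iu_iu_i^T$ with integer $u_i$, and some levels $r$ might admit exceptionally good certificates. We prove that good certificates at infinitely many levels produce almost equally good ones at all large levels. They produce strictly better ones unless their exponent belongs to a fixed finite set.

Two ingredients are known in substance. Lemma 2.4 is a form of the parametric subspace theorem [6, 11]. Lemma 2.5 is a form of the polyhedrality of tropicalized semialgebraic sets [1, 2]. We prove both in the versions we need. Diophantine approximation was combined with convex semialgebraic geometry by Khachiyan and Porkolab [15], for integer feasibility.

### 1.1 Notations

- $\mathcal S^m$ is the space of symmetric matrices, $\mathbf 1$ is the all-ones vector, and $\Delta=\{z\ge0:\mathbf 1^Tz=1\}$.
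- A *grid point of level $r$* is a point $u/\|u\|_1$ with $0\ne u\in\mathbb N^m$ and $\|u\|_1\le r$.
- A subspace is *rational* if it is spanned by rational vectors.
- $c$ and $C$ denote positive constants that may change from line to line.
- For a real closed field $\mathbb F\subseteq\mathbb R$, a set or function is *$\mathbb F$-semialgebraic* if it is described by polynomials over $\mathbb F$. Its *format* is a bound on their number, their degrees and the number of variables.
- First-order definitions and semialgebraic choice preserve $\mathbb F$-semialgebraicity and bounded format, and nonempty $\mathbb F$-semialgebraic sets have points over $\mathbb F$ [3, 9]. We use these facts freely.
- *Robinson's condition* at $\bar x$ means that $g(\bar x)+Dg(\bar x)p\in\operatorname{int}\mathcal C$ for some $p$ [5].

## 2. General framework

**Definition 2.1.** A real closed field $\mathbb F\subseteq\mathbb R$ is a *Schmidt field* if the following holds for all $d\ge2$, all $\varepsilon>0$ and all linearly independent linear forms $L_1,\dots,L_d$ on $\mathbb R^d$ with coefficients in $\mathbb F$. The nonzero integer solutions of

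$$|L_1(u)\cdots L_d(u)|\le\|u\|^{-\varepsilon}$$

lie in finitely many proper rational subspaces.

**Lemma 2.2.** *The real algebraic numbers form a Schmidt field. So does the real closure of $\mathbb Q(\theta)$ in $\mathbb R$, for almost every $\theta\in\mathbb R^p$.*

*Proof.* The first claim is Schmidt's subspace theorem [16]. Breuillard and de Saxcé [6, Theorem 1] prove the same conclusion for the rows of $\Phi(\theta)$, for almost every $\theta$, whenever $\Phi$ is an analytic map from a connected open set to $\mathrm{GL}_d(\mathbb R)$ whose image has Zariski closure defined over $\overline{\mathbb Q}$.

By the implicit function theorem, every invertible matrix over the real closure of $\mathbb Q(\theta)$ equals $\Phi(\theta)$ for an analytic $\Phi$, defined on a rational ball and semialgebraic with algebraic coefficients. There are countably many such maps, and the cited theorem applies to each. ∎

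From now on, $\mathbb F$ is a Schmidt field.

### 2.1 Integer points in boxes

To avoid repeated extraction of subsequences, fix a free ultrafilter on $\mathbb N$. A property holds for *most* $k$ if it holds on a member of the ultrafilter. Given $t_k\to\infty$, the *order* of a sequence $x=(x_k)$ is the limit along the ultrafilter

$$
\operatorname{ord}x=\lim\frac{-\log|x_k|}{\log t_k}\in[-\infty,\infty].
$$

Finite orders add under multiplication, and $\operatorname{ord}(x+y)\ge\min\{\operatorname{ord}x,\operatorname{ord}y\}$.

A sequence in a lattice is *generic* if no proper rational subspace contains most of its terms. Here rationality and coefficients refer to a lattice basis. Every integer sequence is generic in the smallest rational subspace containing most of its terms.

**Lemma 2.3.** *Let $u=(u_k)$ be a sequence in a lattice of rank $d\ge1$, with $\operatorname{ord}\|u\|>-\infty$.*

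1. *If $u$ is generic and $L_1,\dots,L_d$ is a basis of linear forms over $\mathbb F$, then the orders of $L_j(u)$ are finite and their sum is at most $0$.*
2. *If $h$ is an $\mathbb F$-semialgebraic function defined at the $u_k$, then either $h(u_k)=0$ for most $k$, or $h(u)$ has finite order.*

*Proof.* 1. None of the orders is $-\infty$. If their sum were positive, most $u_k$ would satisfy the inequality of Definition 2.1 for some $\varepsilon>0$. For $d\ge2$, one of the finitely many subspaces would then contain most terms. For $d=1$, the numbers $|L_1(u_k)|$ are bounded away from zero for most $k$.

2. A polynomial is a linear form in the integer vector of monomials. On the subspace in which this vector is generic, the form is either zero or part of a basis. Thus item 1 settles the polynomial case. In general, there is a polynomial $P$ over $\mathbb F$ such that, for most $k$, the number $h(u_k)$ is a root of $P(u_k,\cdot)\not\equiv0$. Each coefficient is zero for most $k$ or has finite order. Cauchy's bounds for the nonzero roots complete the proof. ∎

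Let $V\ne\{0\}$ be a rational subspace of $\mathbb R^m$, with a basis $b_1,\dots,b_d$ over $\mathbb F$ and dual basis $\ell_1,\dots,\ell_d$. Call $(c_1,\dots,c_d)\in\mathbb R^d$ *admissible* if, for each rational subspace $U\subsetneq V$, there is an index set $I$ such that $(b_j)_{j\in I}$ is a basis modulo $U$ and $\sum_{j\in I}c_j\ge0$. Admissibility depends on the $c_j$ only through the signs of their subset sums.

**Lemma 2.4.**

1. *If an integer sequence $u$ is generic in $V$ and $\operatorname{ord}\ell_j(u)\ge-c_j$ for all $j$, then $(c_j)$ is admissible.*
2. *If $(c_j)$ is admissible and $\varepsilon>0$, then for all large $t$, every translate in $V$ of the box $\{y:|\ell_j(y)|\le t^{c_j+\varepsilon}\ \forall j\}$ contains an integer point.*

*Proof.* 1. Given $U$, choose a basis $(b_j)_{j\in I}$ modulo $U$ that maximizes $\sum_I c_j$. By basis exchange, any other $b_l$ is, modulo $U$, a combination of those $b_j$ with $j\in I$ and $c_j\ge c_l$. Hence the $j$th coordinate of $u$ modulo $U$ has order at least $-c_j$. The projected sequence is generic, so Lemma 2.3 gives $\sum_Ic_j\ge0$.

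2. Suppose that the claim fails along $t_k\to\infty$. By the flatness theorem [14], a convex body without lattice points has lattice width bounded in terms of $d$. Hence there are nonzero $p_k$ in the dual lattice with $|p_k(b_j)|\le Ct_k^{-c_j-\varepsilon}$ for all $j$.

Let $W$ be the subspace in which $(p_k)$ is generic, and let $I$ be supplied by admissibility for $U=W^\perp$. The forms $p\mapsto p(b_j)$, $j\in I$, are a basis of $W^*$. Their orders along $(p_k)$ sum to at least $\sum_Ic_j+\varepsilon|I|>0$, contradicting Lemma 2.3. ∎

### 2.2 From sequences to curves

Call $a,a'\in\mathbb R^M$ *$D$-equivalent* if every affine function with integer coefficients in $[-D,D]$ has the same sign (positive, zero or negative) at both. The equivalence classes are finitely many relatively open rational polyhedra.

**Lemma 2.5.** *Let $S\subseteq(\mathbb R\setminus\{0\})^M$ be $\mathbb F$-semialgebraic. There is a number $D$, depending only on its format, with the following property. Suppose that most terms of a sequence lie in $S$, and that its coordinates have finite orders $a_1,\dots,a_M$. If $a'$ is $D$-equivalent to $a$, then there are points $x(t)\in S$, for all large $t$, such that each $t^{a_j'}x_j(t)$ converges to a nonzero element of $\mathbb F$.*

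*Proof.* After restricting to an orthant and changing signs, we may assume that all coordinates are positive. Choose $1=D_0<D_1<\dots<D_{M+1}=D$, each large in terms of its predecessor and the format. Let $R_i$ be the span of the integer vectors $\nu$ with $\|\nu\|_\infty\le D_i$ and $\nu^Ta=0$. For some $i\le M$ we have $R_i=R_{i+1}$.

Choose a basis $\nu_1,\dots,\nu_q$ of $R_i$ among these vectors, and complete it to a basis of $\mathbb R^M$ by unit vectors with indices in a set $J$. We use the new coordinates $\xi_l=x^{\nu_l}$ and $\zeta=(x_j)_{j\in J}$. Along the sequence, each $\xi_l$ has order zero. All sets below have format bounded in terms of $D_i$ and the original format. We choose $D_{i+1}$ larger than the degrees involved.

Since $R_i=R_{i+1}$, distinct monomials in $\zeta$ of degree at most $D_{i+1}$ have distinct orders along $(\zeta_k)$. They are ranked in the same way along $\zeta(t)=(t^{-a'_j})_{j\in J}$. The sign of a polynomial is decided by its dominant monomial, so:

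$(*)$ A set described in these degrees that contains most $\zeta_k$ also contains $\zeta(t)$ for all large $t$.

In each nonempty fibre of $S$ over $\zeta$, choose semialgebraically a point $\hat\xi(\zeta)$ at which $\sum_l(\xi_l+1/\xi_l)$ is at most twice its infimum. Each component $h$ of $\hat\xi$ then has order zero along $(\zeta_k)$.

Some nonzero polynomial $\sum_\nu\zeta^\nu Q_\nu(h)$ over $\mathbb F$ vanishes on the graph of $h$. If $Q\ne0$ is the coefficient of its dominant monomial, then $Q(h(\zeta_k))$ has positive order. So does $h(\zeta_k)-\omega$ for some root $\omega$ of $Q$. This root is real, hence in $\mathbb F$. It is nonzero because $h(\zeta_k)$ has order zero. Applying $(*)$ to the sets $\{|h-\omega|<\delta\}$, whose format does not depend on $\delta$, gives $h(\zeta(t))\to\omega$.

Let $x(t)\in S$ have new coordinates $(\hat\xi(\zeta(t)),\zeta(t))$. Since $\nu_l^Ta'=0$, the vector $(t^{a_j'}x_j(t))_j$ has new coordinates $(\hat\xi(\zeta(t)),\mathbf 1)$. Its entries therefore converge to products of rational powers of positive elements of $\mathbb F$. ∎

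### 2.3 A transfer theorem for certificates

For $\Lambda\subseteq\mathcal S^m\times(0,\infty)$ and $\eta,s>0$, define

$$
\Lambda_\eta(s)=\operatorname{conv}\{X:(X,s')\in\Lambda\text{ for some }s'\in[s,(1+\eta)s]\}.
$$

In our applications, $(X,s)\in\Lambda$ says that $X$ is a certificate of accuracy $s$. For a finite set $\Gamma$, let $\lceil\alpha\rceil_\Gamma$ be the least element of $\Gamma\cup\{\infty\}$ that is at least $\alpha$.

**Theorem 2.6.** *Let $\Lambda$ be $\mathbb F$-semialgebraic. There is a finite set $\Gamma\subset\mathbb Q$, depending only on its format, with the following property. Suppose that*

$$
(X_k,s_k)\in\Lambda,\qquad X_k\in\mathcal P_{t_k},\qquad t_k\to\infty,\qquad \frac{-\log s_k}{\log t_k}\to\alpha\in(0,\infty].
$$

*Then, for every $\eta>0$:*

1. *If $0<\beta<\lceil\alpha\rceil_\Gamma$, then $\Lambda_\eta(t^{-\beta})$ meets $\mathcal P_t$ for all large $t$.*
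2. *If $\lceil\alpha\rceil_\Gamma=\infty$, then a single cone $\mathcal P_T$ meets $\Lambda_\eta(s)$ for all small $s>0$.*

*Proof.* **Step 1: reduction to finite orders.** Let $N=\dim\mathcal S^m$. For $u=(u_1,\dots,u_N)$, set

$$
s_*(u)=\inf\Big\{s:\Big(\sum_i\lambda_i^2u_iu_i^T,s\Big)\in\Lambda\text{ for some }\lambda\ge0\Big\}.
$$

By Carathéodory's theorem, there are $u_i^k\in\mathbb N^m$ with $\|u_i^k\|_1\le t_k$ and $s_*(u^k)\le s_k$. If $s_*(u^k)=0$ for some $k$, then the set in the infimum, being semialgebraic, contains an interval $(0,s_0)$. Both claims follow.

Otherwise, choose $\lambda$ and $s$ as semialgebraic functions of $u$, with $s\le2s_*(u)$. By Lemma 2.3, the sequence $s(u^k)$ has finite order, and this order is at least $\alpha$. We replace $\alpha$ by it, which only strengthens the claims.

In particular, $\alpha=\infty$ forces the first alternative. It follows that item 1 implies item 2. Indeed, take $\eta$ rational. If $\lceil\alpha\rceil_\Gamma=\infty$, item 1 provides a sequence with exponent $\infty$ in the semialgebraic set $\{(X,s):X\in\Lambda_\eta(s)\}$, and the first alternative applies to that set. It remains to prove item 1.

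**Step 2: a box for each factor.** Put $y_i^k=\lambda_i(u^k)u_i^k$, and discard the indices $i$ for which most $y_i^k$ vanish. Some index remains, since otherwise $s_*=0$. Let $V_i$ be the subspace in which $(u_i^k)_k$ is generic, and let $d_i=\dim V_i$.

By Lemma 2.3, the order of $\ell(y_i)$ is finite for every nonzero linear form $\ell$ on $V_i$ over $\mathbb F$. The sets $\{\ell:\operatorname{ord}\ell(y_i)\ge a\}$, $a\in\mathbb R$, are nested subspaces. A basis $\ell_{i1},\dots,\ell_{id_i}$ adapted to them has orders $a_{i1}\le\dots\le a_{id_i}$ and satisfies

$$
\operatorname{ord}\ell(y_i)=\min\{a_{ij}:\kappa_j\ne0\}\qquad\text{for }\ell=\sum_j\kappa_j\ell_{ij},\quad \kappa_j\in\mathbb F. \tag{1}
$$

In particular, $\operatorname{ord}\|y_i\|=a_{i1}$. Since $\|u_i^k\|_1\le t_k$, we get $\operatorname{ord}\ell_{ij}(u_i)\ge-c_{ij}$, where

$$c_{ij}=1+a_{i1}-a_{ij}.$$

By Lemma 2.4, the vector $(c_{ij})_j$ is admissible.

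Fix $D$ large in terms of the format. Let $\Gamma$ consist of the finite suprema of the last coordinate over the $D$-equivalence classes in dimensions at most $Nm+1$. This is a finite set of rational numbers. For $\beta<\lceil\alpha\rceil_\Gamma$, we can choose $(a',\alpha')$ that is $D$-equivalent to $(a,\alpha)$ and has $\alpha'>\beta$. The $a'_{ij}$ have the same ordering and ties as the $a_{ij}$. The vectors $c'_{ij}=1+a'_{i1}-a'_{ij}$ are still admissible.

**Step 3: curves that span the boxes.** For $y\in V_i$, write

$$E_i(t)y=\big(t^{a'_{ij}}\ell_{ij}(y)\big)_j\in\mathbb R^{d_i}.$$

For $\ell$ as in (1), let $\operatorname{in}\ell(w)=\sum\kappa_jw_j$, summed over the $j$ attaining the minimum in (1). For any such $j$,

$$
E_i(t)y(t)\to w\quad\Longrightarrow\quad t^{a'_{ij}}\ell(y(t))\to\operatorname{in}\ell(w). \tag{2}
$$

Let $Q_i$ be the open cone on which $\operatorname{in}\pi>0$ for every coordinate function $\pi$ of $\mathbb R^m$ that is not identically zero on $V_i$. If $w\in Q_i$ in (2), then $y(t)\ge0$ for large $t$.

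By a *curve* we mean functions $y_i(t)\in V_i$ and $s(t)$, defined for all large $t$, such that

$$
\Big(\sum_iy_i(t)y_i(t)^T,\,s(t)\Big)\in\Lambda,\qquad E_i(t)y_i(t)\to w_i\in Q_i,\qquad t^{\alpha'}s(t)\to\omega>0 .
$$

We claim that, for each $i_0$, the limits $w_{i_0}$ of curves with $1<\omega<1+\eta$ span $\mathbb R^{d_{i_0}}$.

Take a nonzero form $\ell$ on $V_{i_0}$ over $\mathbb F$. Consider the set of tuples

$$\big((\ell_{ij}(y_i))_{i,j},\ (\pi(y_i))_{i,\pi},\ \ell(y_{i_0}),\ s\big)$$

with no zero entry, where $y_i\in V_i\cap\mathbb R^m_+$ and $(\sum_iy_iy_i^T,s)\in\Lambda$. Its format is bounded independently of all the choices made. By (1), the orders of the additional entries merely repeat some of the $a_{ij}$. Thus Lemma 2.5 applies if $D$ was chosen large enough. By (2), it yields a curve with limits over $\mathbb F$ and $\operatorname{in}\ell(w_{i_0})\ne0$.

Group the coordinates of $\mathbb R^{d_{i_0}}$ into blocks according to the value of $a_{i_0j}$. The block components of the limits just obtained span the whole space. Otherwise, a nonzero form over $\mathbb F$ supported on one block would vanish on all of them, and every such form is some $\operatorname{in}\ell$.

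Finally, substituting $t/\kappa$ for $t$ gives a curve with limits $(\kappa^{a'_{ij}}w_{ij})_j$ and $\kappa^{\alpha'}\omega$. Let $\kappa$ range over the open interval on which $1<\kappa^{\alpha'}\omega<1+\eta$. Distinct powers of $\kappa$ are linearly independent there, so the resulting vectors span the same space as the block components of $w_i$. This proves the claim.

**Step 4: exact representation on the grid.** Choose finitely many curves with $1<\omega<1+\eta$ whose limits span $\mathbb R^{d_i}$ for every $i$. Let $Y_i(t)$ be the average of their matrices $y_i(t)y_i(t)^T$. Then

$$\sum_iY_i(t)\in\Lambda_\eta(t^{-\alpha'})\qquad\text{for all large }t.$$

In the coordinates $E_i(t)$, the matrix $Y_i(t)$ converges to $WW^T$, where $W$ has full row rank and its columns lie in $Q_i$. The map $W\mapsto WW^T$ is a submersion at such a matrix, and $Q_i$ is open. Therefore $WW^T$ is interior to $\operatorname{cone}\{zz^T:z\in Q_i\}$. It is then interior to $\operatorname{cone}\{zz^T:z\in Z_i\}$ for some finite $Z_i\subset Q_i$.

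Define $\varepsilon>0$ by $(1+3\varepsilon)\beta=\alpha'$. For $z\in Z_i$, Lemma 2.4 gives integer points $u_z(t)\in V_i$ with

$$
\ell_{ij}(u_z(t))=t^{c'_{ij}+2\varepsilon}\big(z_j+O(t^{-\varepsilon})\big).
$$

Thus $t^{-1-a'_{i1}-2\varepsilon}E_i(t)u_z(t)\to z$, and so $u_z(t)\ge0$ for large $t$. Since $c'_{ij}\le1$, we also have $\|u_z(t)\|_1\le t^{1+3\varepsilon}$.

Membership in the interior of a finitely generated cone survives small perturbations of the point and of the generators. Hence $Y_i(t)$ is a nonnegative combination of the matrices $u_z(t)u_z(t)^T$. With $t'=t^{1+3\varepsilon}$, we conclude that $\sum_iY_i(t)\in\mathcal P_{t'}\cap\Lambda_\eta(t'^{-\beta})$. ∎

## 3. Convergence rates of the polyhedral approximations

We first recall the estimate behind [8]:

$$
\operatorname{dist}(A,\mathcal C)\le C\|A\|r^{-2}\qquad(A\in\mathcal O_r). \tag{3}
$$

To see it, round a minimizer $z$ of $z^TAz$ on $\Delta$ to a grid point $u$ at distance $O(1/r)$, without enlarging the support. Then $z^TAz=u^TAu-(u-z)^TA(u-z)\ge-C\|A\|r^{-2}$. Adding $C\|A\|r^{-2}\mathbf 1\mathbf 1^T$ makes $A$ copositive.

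Let $\overline\gamma(f)$ and $\underline\gamma(f)$ be the upper and lower limits of $-\log e(r)/\log r$. For semialgebraic data, the Łojasiewicz inequality [3] gives $f^*-f(x)\le C\operatorname{dist}(g(x),\mathcal C)^{c}$ on $B$. By (3), it follows that $\underline\gamma(f)>0$.

### 3.1 Convex problems

We call (NCP) *convex* if $f$ is convex and $x\mapsto u^Tg(x)u$ is concave for each $u\ge0$.

**Theorem 3.1.** *If (NCP) is convex and $f,g,B$ are $\mathbb F$-semialgebraic, then $e$ obeys a rational power law. The exponent belongs to a finite set depending only on the format of the data.*

*Proof.* Assume that $e(r)>0$ for all $r$, and put

$$
\Lambda=\{(X,s): s>0,\ f(x)-\langle X,g(x)\rangle\ge f^*-s\ \ \forall x\in B\}.
$$

Since $B$ is compact, the minimax theorem gives

$$e(r)=\inf\{s:(X,s)\in\Lambda,\ X\in\mathcal P_r\}.$$

Theorem 2.6 therefore applies with $\alpha=\overline\gamma(f)$. If $\Lambda_1(s)$ meets $\mathcal P_r$, then $e(r)\le2s$. Item 2 would give $e(T)=0$, so $\lceil\alpha\rceil_\Gamma$ is finite. Item 1 now gives

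$$\underline\gamma(f)\ge\lceil\alpha\rceil_\Gamma\ge\overline\gamma(f).\qquad∎$$

### 3.2 Nonconvex problems

In this subsection, $B$ is a ball with rational center and radius, and $f,g$ are $C^2$ near $B$. A single multiplier no longer certifies a lower bound. We use one certificate for each direction and each distance from the minimizer.

**Lemma 3.2.** *Let $f,g$ be $\mathbb F$-semialgebraic, and let $\bar x\in\mathbb F^n\cap\operatorname{int}B$ be a minimizer of (NCP) satisfying Robinson's condition. Put $f_\tau=f+\tau\|\cdot-\bar x\|^2$. There is a finite set $\Gamma'\subset\mathbb Q$, depending only on the format, such that*

$$
\underline\gamma(f_\tau)\ge\lceil\overline\gamma(f)\rceil_{\Gamma'}\qquad\text{for every real }\tau>0.
$$

*If the right-hand side is infinite, the error for $f_\tau$ vanishes for large $r$.*

*Proof.* The error for $f_\tau$ is at most the error $e$ for $f$, so assume $e(r)>0$ for all $r$. Robinson's condition gives $p_0$ such that

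$$\langle X,g(\bar x)+Dg(\bar x)p_0\rangle\ge c\|X\|\qquad(X\in\mathcal C^*).$$

Put $M=1+\|\nabla f(\bar x)\|\|p_0\|/c$. Choose a rational $\rho>0$ such that $f-\langle X,g\rangle+\rho\|\cdot\|^2$ is convex on $B$ whenever $\|X\|\le M$. Then choose a rational $\eta\in(0,1)$ with $4\rho\eta^2+4\eta\le\tau$.

Let $\mathcal N$ be a finite set of rational points of the unit ball such that every unit vector is within $\eta$ of one of them. For $p\in\mathcal N$, let $\Lambda^p$ consist of the pairs $(X,s)$ with $s>0$ and

$$
f(x)-\langle X,g(x)\rangle+\rho\|x-\bar x-sp\|^2\ge f^*-\eta s^2\qquad\forall x\in B.
$$

The format of $\Lambda^p$ does not depend on $\rho$, $\eta$ or $p$. Take $\Gamma'=2\Gamma$, with $\Gamma$ from Theorem 2.6.

Choose $r_k\to\infty$ realizing $\overline\gamma(f)$, and put $s_k=\sqrt{e(r_k)/\eta}$. Let $x_k$ minimize $f+\rho\|\cdot-\bar x-s_kp\|^2$ subject to $x\in B$ and $g(x)\in\mathcal O_{r_k}$. Comparison with $\bar x$ gives

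$$\rho\|x_k-\bar x-s_kp\|^2\le e(r_k)+\rho s_k^2,$$

so $x_k\to\bar x$. For large $k$, Robinson's condition holds for the relaxed problem at $x_k$. Hence there is $X_k\in\mathcal P_{r_k}$ with

$$
Dg(x_k)^*X_k=\nabla f(x_k)+2\rho(x_k-\bar x-s_kp),\qquad\langle X_k,g(x_k)\rangle=0.
$$

Pairing with $p_0$ shows that $\|X_k\|\le M$ for large $k$. By convexity, $x_k$ then minimizes the left-hand side in the definition of $\Lambda^p$. The minimum is at least $f(x_k)\ge f^*-\eta s_k^2$. Thus $(X_k,s_k)\in\Lambda^p$, and Theorem 2.6 applies with $\alpha=\overline\gamma(f)/2$.

Fix $0<\beta<\lceil\alpha\rceil_\Gamma$. There is $s_0>0$ such that $\Lambda^p_\eta(s)$ meets $\mathcal P_r$ whenever $p\in\mathcal N$ and $r^{-\beta}\le s\le s_0$. For these $p$ and $s$, every $x\in B$ with $g(x)\in\mathcal O_r$ satisfies

$$
f(x)\ge f^*-\rho\big(\|x-\bar x-sp\|+\eta s\big)^2-4\eta s^2. \tag{4}
$$

There are three cases.

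- If $\|x-\bar x\|<r^{-\beta}$, then (4) with $s=r^{-\beta}$ gives $f_\tau(x)\ge f^*-Cr^{-2\beta}$.
- If $r^{-\beta}\le\|x-\bar x\|\le s_0$, take $s=\|x-\bar x\|$ and $p$ within $\eta$ of $(x-\bar x)/s$. Then (4) gives $f_\tau(x)\ge f^*$.
- If $\|x-\bar x\|>s_0$, then $f_\tau(x)\ge f^*-e(r)+\tau s_0^2\ge f^*$ for large $r$.

This proves the inequality. If $\lceil\alpha\rceil_\Gamma=\infty$, item 2 of Theorem 2.6 gives (4) for all $0<s\le s_0$ at one fixed level. The last two cases then cover every $x\ne\bar x$. ∎

**Theorem 3.3.**

1. *Under the hypotheses of Lemma 3.2, the error for $f_\tau$ obeys a rational power law for all but finitely many $\tau>0$.*
2. *Let $g$ be semialgebraic with algebraic coefficients, and let $q\ge2$. For almost every polynomial $f$ of degree at most $q$, the minimizer of (NCP) is unique, and if it lies in $\operatorname{int}B$ and satisfies Robinson's condition, then $e$ obeys a rational power law.*

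*In both cases, the exponents belong to a finite set depending only on the format.*

*Proof.* In each case, choose one set $\Gamma'$ for the whole family of objectives, and write $G(f)=\lceil\overline\gamma(f)\rceil_{\Gamma'}$. If Lemma 3.2 applies to $f$ and $G(f_\tau)=G(f)$, then

$$G(f)\le\underline\gamma(f_\tau)\le\overline\gamma(f_\tau)\le G(f). \tag{5}$$

In that event, the error for $f_\tau$ obeys a rational power law, including when $G(f)=\infty$.

1. The function $\tau\mapsto G(f_\tau)$ is nondecreasing and takes finitely many values. If $\tau$ is not one of its jumps, apply (5) starting from $f_{\tau'}$, with $\tau'$ rational and slightly smaller than $\tau$.

2. The optimal value is a concave semialgebraic function of the coefficients of $f$. It is therefore $C^2$ on an open set $U$ of full measure. On $U$, every minimizer equals the gradient of this function with respect to the linear coefficients. So the minimizer $\bar x(f)$ is unique and $C^1$ there.

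Consider the nonvanishing $C^1$ vector field $f\mapsto\|\cdot-\bar x(f)\|^2$ on $U$. Adding a positive multiple of it to $f$ does not move the minimizer. Its integral curves are thus segments on which $\bar x$ is constant.

By Lemma 2.2, there is a Borel set $U'\subseteq U$ of full measure on which the coefficients of $f$ lie in a Schmidt field. The coordinates of $\bar x(f)$ lie in the same field, by uniqueness. The counterexamples in $U'$ form a Borel set. By (5), two counterexamples on the same segment have different values of $G$, so each segment contains finitely many. Straightening the vector field locally and applying Fubini's theorem shows that they form a null set. ∎

There are countably many rational balls. Hence, for almost every $f$, item 2 applies simultaneously to all local minimizers that satisfy Robinson's condition.

## 4. Explicit exponents and the augmented Lagrangian method

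### 4.1 The exponents of convex problems

For $z\in\Delta$, let $V(z)$ be the smallest rational subspace containing $z$, and put $T(z)=V(z)\cap\mathbf 1^\perp$. Every vector of $V(z)$ is supported within the support of $z$. Integer points outside $V(z)$ are bounded away from it, so

$$
\|u-z\|\ge c/r\qquad\text{for all grid points }u\notin V(z)\text{ of level }r. \tag{6}
$$

**Lemma 4.1.** *Let $z\in\Delta\cap\mathbb F^m$, with $d=\dim V(z)\ge2$. Put $\kappa=d/(d-1)$ and let $\varepsilon>0$.*

1. *For large $r$, all grid points of level $r$ are at distance at least $r^{-\kappa-\varepsilon}$ from $z$.*
2. *Let $h=h(r)\to0$ with $h\ge r^{-\kappa+\varepsilon}$, and let $z'=z'(r)\in z+T(z)$ with $\|z'-z\|=O(h)$. Then $z+T(z)$ contains a grid point of level $r$ at distance $o(h)$ from $z'$.*

*Moreover, every $X\in\mathcal C^*$ with entries in $\mathbb F$ satisfies*

$$\operatorname{dist}(X,\mathcal P_r)\le r^{-2m/(m-1)+o(1)}. \tag{7}$$

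*Proof.* Use the basis of $V(z)$ formed by $z$ and a rational basis of $T(z)$.

1. Suppose that the claim fails along $r=t_k$. The corresponding integer vectors eventually lie in $V(z)$ by (6). They are generic there, because their directions tend to $z$. The orders of their coordinates sum to at least $-1+(d-1)(\kappa+\varepsilon-1)>0$, contradicting Lemma 2.3.

2. The vector $(1,1-\kappa,\dots,1-\kappa)$ is admissible, since $z$ can be included in a basis of every nonzero rational quotient. Put $t=h^{-1/\kappa}$. For small $\delta>0$, Lemma 2.4 gives an integer point

$$u=t^{1+2\delta}z'+\lambda z+p,\qquad |\lambda|\le t^{1+\delta},\quad p\in T(z),\quad \|p\|=O(t^{1+\delta}h).$$

For large $r$, this point is nonnegative and $\|u\|_1\le r$. Also $u/\|u\|_1-z'=O(t^{-\delta}h)$.

To prove (7), write $X$ as a nonnegative combination of matrices $zz^T$ with $z\in\Delta\cap\mathbb F^m$. Rational $z$ cause no error for large $r$. For any other $z$, apply item 2 with $h=r^{-\kappa+\varepsilon}$ to the vertices of a regular simplex of size $h$ in $z+T(z)$, centered at $z$. This expresses $z$ as a convex combination $\sum_j\theta_ju_j$ of grid points at distance $O(h)$. Then

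$$\sum_j\theta_ju_ju_j^T-zz^T=\sum_j\theta_j(u_j-z)(u_j-z)^T=O(h^2).$$

Since $\kappa\ge m/(m-1)$, the estimate follows. ∎

**Proposition 4.2.** *In Theorem 3.1, suppose that $g(x)\in\operatorname{int}\mathcal C$ for some $x\in B$. Then $e(r)\le r^{-2m/(m-1)+o(1)}$. Conversely, for all integers $1\le q<m$, some strictly feasible linear problem with algebraic coefficients has $e(r)=\Theta(r^{-2m/q})$.*

*Proof.* Strict feasibility gives $X\in\mathcal C^*$ with $f-\langle X,g\rangle\ge f^*$ on $B$, and $X$ can be chosen over $\mathbb F$. Then $e(r)\le C\operatorname{dist}(X,\mathcal P_r)$, and (7) applies.

For the converse, take a totally real number field of degree $m$. Let $L_1,\dots,L_m$ be its embeddings, written as linear forms in a basis over $\mathbb Q$. Taking norms gives $|L_1(u)\cdots L_m(u)|\ge c$ for nonzero integer $u$. After a rational change of basis, $L_1,\dots,L_q$ vanish at a positive vector $z$. Define $A$ by $u^TAu=\sum_{j\le q}L_j(u)^2$, and consider

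$$
\min\{x\in[-1,1]:A+x\mathbf 1\mathbf 1^T\in\mathcal C\}. \tag{8}
$$

For large $r$, the error is the minimum of $u^TAu$ over the grid. The norm inequality gives $e(r)\ge cr^{-2m/q}$.

For the upper bound, multiply $L_1,\dots,L_q$ by $t^{(m-q)/q}$ and the remaining forms by $t^{-1}$. The image of $\mathbb Z^m$ under these forms has constant covolume. By the norm inequality, its nonzero vectors are bounded away from zero. Minkowski's second theorem then bounds its covering radius uniformly in $t$. Approximating $Ctz$, with $C$ large, gives a positive integer vector of norm $\Theta(t)$ at which $L_j=O(t^{-(m-q)/q})$ for $j\le q$. ∎

Some arithmetic hypothesis is necessary. In (8), take $u^TAu=(u_2-\theta u_1)^2$, where $\theta=\sum_{j\ge1}1/q_j$ and $q_j=2^{j!}$. For $2q_j\le r\le q_{j+1}/(4q_j)$, the best available fraction is the $j$th partial sum, so $e(r)=\Theta(q_{j+1}^{-2})$. Hence $\underline\gamma=2$ and $\overline\gamma=\infty$.

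### 4.2 The curvature detected by the grid

Let $f,g$ be $C^2$, and let $\bar x\in\operatorname{int}B$ be the unique minimizer. We make the following regularity assumptions, familiar from semi-infinite programming [13].

- The quadratic form of $A=g(\bar x)$ has finitely many zeros $z_1,\dots,z_l$ in $\Delta$, with $l\ge1$.
- The gradients of $x\mapsto z_i^Tg(x)z_i$ at $\bar x$ are linearly independent.
- $\nabla f(\bar x)$ is a combination of these gradients with coefficients $\lambda_i>0$.

We also assume $z_i\in\mathbb F^m$, which is automatic for $\mathbb F$-semialgebraic data.

If $z_i$ is the zero nearest to $u\in\Delta$, then $u^TAu\ge c\|u-z_i\|^2$. Otherwise, a limiting feasible direction $h$ at $z_i$ would satisfy $z_i^TAh=0$ and $h^TAh\le0$, producing a segment of zeros. It follows that, for $x$ near $\bar x$,

$$
u^Tg(x)u\ge z_i^Tg(x)z_i+c\|u-z_i\|^2-C\|x-\bar x\|\,\|u-z_i\|. \tag{9}
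$$

It also follows that $A$ is positive definite on $T(z_i)$. Hence

$$
G_i(x)=\min\{u^Tg(x)u: u\in z_i+T(z_i)\}
$$

is $C^2$ near $\bar x$, and its gradient at $\bar x$ is that of $z_i^Tg(x)z_i$. Let $H$ be the Hessian of $f-\sum_i\lambda_iG_i$ at $\bar x$, restricted to the common kernel of these gradients. Thus $H$ contains only the curvature of $\mathcal C$ that arises from moving each zero within its own rational subspace.

**Theorem 4.3.** *Let $d=\max_i\dim V(z_i)$.*

1. *If $H$ is positive definite, then $e(r)=0$ for large $r$ when $d=1$, and $e(r)=r^{-2d/(d-1)+o(1)}$ when $d\ge2$.*
2. *If $H$ has a negative eigenvalue, then $e(r)=\Theta(r^{-2})$.*

*Proof.* Minimizers $x_r$ of the relaxed problems converge to $\bar x$, by (3) and uniqueness.

1. The constraints $G_i\ge0$ satisfy linear independence and the second-order sufficient condition at $\bar x$. Quadratic growth and the error bound [5] give, near $\bar x$,

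$$
f(x)\ge f^*+c\|x-\bar x\|^2-C\sum_i\max\{0,-G_i(x)\}. \tag{10}
$$

If $z_i$ is rational, then $G_i(x_r)\ge0$ for large $r$. This settles the case $d=1$.

Otherwise, put $\kappa=d/(d-1)$ and $h=\|x_r-\bar x\|+r^{-\kappa+\varepsilon}$. For irrational $z_i$, the minimizer defining $G_i(x_r)$ is within $O(h)$ of $z_i$. By Lemma 4.1, it is within $o(h)$ of a grid point in $z_i+T(z_i)$. Thus $G_i(x_r)\ge-o(h^2)$, and (10) gives $e(r)\le r^{-2\kappa+2\varepsilon}$ for large $r$.

For the lower bound, say $\dim V(z_1)=d$. Choose $p$ with $\nabla G_1(\bar x)^Tp=-1$ and $\nabla G_i(\bar x)^Tp=\delta$ for $i\ne1$, where $\delta>0$ is so small that $\nabla f(\bar x)^Tp<0$. Let $x=\bar x+sp$ with $s$ small.

For $i\ne1$, the right-hand side of (9) is at least $\delta s-O(s^2)$. For $i=1$, it is at least $-2s+\frac c2\|u-z_1\|^2$. With $s=r^{-2\kappa-3\varepsilon}$, Lemma 4.1 shows that both are nonnegative at grid points. Hence $g(x)\in\mathcal O_r$ and $e(r)\ge cs$.

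2. Linear independence implies Robinson's condition. Its error bound [5], together with (3), gives $e(r)=O(r^{-2})$.

By the implicit function theorem, there is a curve $x(s)=\bar x+O(s)$ on which all $G_i$ vanish and $f(x(s))\le f^*-cs^2$. Let $u$ be a grid point with nearest zero $z_i$. If $u\in V(z_i)$, then $u^Tg(x(s))u\ge G_i(x(s))=0$. Otherwise, since $z_i^Tg(x(s))z_i\ge0$, the estimates (6) and (9) give the same inequality when $s$ is a small constant times $1/r$. Thus $e(r)\ge cr^{-2}$. ∎

**Example 4.4.** Let $m=n=2$, let $\theta\in(0,1)$ be algebraic, and let $b>-1/4$. Define $f$ and an affine $g$ by

$$
f(x)=x_2+bx_1^2,\qquad u^Tg(x)u=(u_1-\theta)^2+x_1(u_1-\theta)+x_2\quad(u\in\Delta).
$$

Near the minimizer $0$, the feasible set is $x_2\ge x_1^2/4$, whatever the value of $\theta$. For irrational $\theta$, we have $G_1=x_2-x_1^2/4$ and $e(r)=r^{-4+o(1)}$. For rational $\theta$, we have $G_1=x_2$. Convergence is then finite if $b>0$, but has the slowest possible rate $\Theta(r^{-2})$ if $b<0$.

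### 4.3 Consequences for the augmented Lagrangian method

Algorithm 1 of [12] treats (NCP) without the restriction $x\in B$. It uses closed convex cones $\mathcal K^k$ and generates

$$
\mu^k=\rho_k\Pi_{(\mathcal K^k)^\circ}\big(g(x^k)+\widehat\mu^k/\rho_k\big),\qquad v^k=(\widehat\mu^k-\mu^k)/\rho_k,
$$

with $\nabla f(x^k)+Dg(x^k)^*\mu^k\to0$. Here $\Pi$ denotes projection and $^\circ$ the polar cone. The estimate $\widehat\mu^{k+1}$ is the projection of $\mu^k$ onto a fixed ball. The penalty $\rho_k$ is kept if $\|v^k\|\le\sigma\|v^{k-1}\|$, where $\sigma\in(0,1)$. Otherwise, it grows by at least a fixed factor.

**Corollary 4.5.** *Let $f,g$ be $C^1$ and $\mathbb F$-semialgebraic. Let $\bar x\in\mathbb F^n$ be a KKT point satisfying Robinson's condition, whose multiplier set $\mathcal M$ meets none of the cones $-\mathcal P_r$. Then*

$$\operatorname{dist}(\mathcal M,-\mathcal P_r)=r^{-\gamma+o(1)}$$

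*for a rational $\gamma\ge2m/(m-1)$. If $\mathcal K^k\supseteq\mathcal O_{r_k}$ with $r_k\to\infty$, then $\operatorname{dist}(\mu^k,\mathcal M)\ge r_k^{-\gamma-o(1)}$. If moreover $\log r_k=o(k)$ and $\bar x$ is a limit point of $(x^k)$, then $\rho_k\to\infty$.*

*Proof.* The set $\mathcal M$ is compact, convex and $\mathbb F$-semialgebraic. Its distance to $-\mathcal P_r$ is therefore positive, and it is bounded above by (7). The proof of Theorem 3.1, with $\Lambda=\{(X,s):s>0,\ \operatorname{dist}(-X,\mathcal M)\le s\}$, gives the first claim. The second follows from $\mu^k\in-\mathcal P_{r_k}$.

Suppose that $(\rho_k)$ is bounded. Then $\|v^k\|=O(\sigma^k)$, and

$$\|\widehat\mu^{k+1}-\widehat\mu^k\|\le\|\mu^k-\widehat\mu^k\|=O(\sigma^k).$$

Hence $\mu^k=\bar\mu+O(\sigma^k)$ for some $\bar\mu\in-\mathcal C^*$. Moreau's decomposition gives $\langle\mu^k,g(x^k)+v^k\rangle=0$. Passing to the limit shows that $\bar\mu\in\mathcal M$. This contradicts the second claim when $\log r_k=o(k)$. ∎

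The refinement rule of [12] adds a fixed number of grid points per iteration. If continued indefinitely, it satisfies $\log r_k=o(k)$. The hypothesis on $\mathcal M$ holds under the assumptions of Section 4.2 as soon as one zero is irrational, because a multiplier in $-\mathcal P_r$ could involve only rational zeros. Unbounded penalty parameters are therefore unavoidable for this rule even on convex instances of Example 4.4.

## 5. Concluding Remarks

The error of the rational grid hierarchy follows a rational power law for all convex semialgebraic problems with algebraic coefficients, and for almost all polynomial objectives under Robinson's condition. At regular minimizers, the exponent is determined by the rational linear relations among the coordinates of each zero. The same relations decide how much curvature the polyhedral cones retain.

The results have two limitations. First, the $o(1)$ terms are ineffective, because they come from the subspace theorem. Already for (8) with $m=2$ and $u^TAu=(u_2-\theta u_1)^2$, the lower bound is Roth's theorem for $\theta$. Second, Theorem 3.3 allows exceptional objectives. We do not know whether every nonconvex problem with algebraic coefficients obeys a rational power law.
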